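\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\at}{\mathrm{at}}

\begin{document}

\title[Shallow StPINNs and the Gevrey class 2]{Shallow StPINNs - algebraic convergence holds exactly for drifts of Gevrey class 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
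We determine which scalar SDEs with periodic drift and additive Wiener noise can be approximated efficiently by neural networks with one hidden layer. The best mean-square error decays like a power of the number $N$ of neurons if and only if the drift belongs to the Gevrey class $2$. For a drift of Sobolev smoothness $s\geq 3$ the order of convergence is logarithmic, with exact exponent $2s+2$. The lower bounds hold for all activations and weights, and for every L\'evy noise with a Gaussian part.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Our subject is the scalar stochastic differential equation
\begin{equation}\label{sde}
\left\{\begin{array}{l} \mathrm{d}X(t)=a(X(t))\,\mathrm{d}t+\mathrm{d}L(t),\ t\in[0,T],\\ X(0)=x_0,\end{array}\right.
\end{equation}
where $a$ is periodic and of Sobolev class $H^3$, and $L$ is a L\'evy process with a nonzero Gaussian part. Baranek and Przyby\l owicz \cite{BP} proposed to feed finitely many values of $L$ to a feedforward network and to train it, by minimizing a residual loss, to reproduce $Y=X-L$. They call such networks StPINNs and ask whether they can learn the dynamics of the equation. Their C\'ea-type theorem bounds the error by the best approximation error plus an optimization error. It leaves open how large the best approximation error is. We study the basic case of this problem:

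\medskip
\noindent{\it For which drifts can one hidden layer of polynomial size reproduce the solution of \eqref{sde}?}
\medskip

Let $e_N$ be the least root-mean-square error with which $N$ neurons in one hidden layer approximate $Y(T)$. Activations, weights and the number of inputs are unrestricted. For Wiener noise we prove that
\[
e_N=O(N^{-\beta})\ \text{for some }\beta>0\quad\Longleftrightarrow\quad \|a^{(l)}\|_\infty\leq A^{l+1}(l!)^2\ \text{for some $A$ and all $l$}.
\]
The condition on the right defines the Gevrey class $G^2$. The same equivalence holds for the least value of the StPINN loss (Corollary \ref{cor}). More generally, for $\theta\geq2$ the rate $\exp(-c(\log N)^{2/\theta})$ characterizes the class $G^\theta$ (Theorem \ref{thm_gevrey}). If $a$ has finite Sobolev smoothness $s$, then $e_N=O((\log N)^{-p})$ holds for all $p<2s+2$ and for no larger exponent than $2s+2$ (Theorem \ref{thm_sobolev}). These are statements about each individual equation. The lower bounds remain true when jumps are added.

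Chen and Chen \cite{CC} proved that one hidden layer approximates every continuous functional on a compact set of paths, but gave no rate. Barron \cite{Barron} obtained a rate independent of the number of inputs, under a Fourier integrability condition on the target. Networks of growing depth can emulate the Euler scheme, as in \cite{JSW}. They therefore converge algebraically for Wiener noise and all drifts considered here, so our lower bounds are depth separations.

Eldan and Shamir \cite{ES} and Daniely \cite{Daniely} separated one hidden layer from two by means of specially built oscillating functions. For Gaussian inputs, radial targets are treated in \cite{BGO}, and Bruna \cite{Bruna} treats a multiscale model by flattening its Wiener chaos kernels. Lanthaler and Stuart \cite{LS} constructed operators that need exponentially large networks. These works exhibit hard targets. We know of no earlier characterization of the nonlinear differential equations that a given architecture approximates at polynomial cost.

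In this paper we prove a direct theorem and a matching inverse theorem. The mechanism behind both is as follows. On a time interval of length $h$ the solution is affine in the noise up to a term of size $h^2$. A wave $e^{i\lambda X}$ feels this term once $h\approx\lambda^{-1/2}$, and each of the resulting $\sqrt\lambda$ intervals multiplies the required number of neurons by a constant. Frequency $\lambda$ thus costs $e^{C\sqrt\lambda}$ neurons, while $G^2$ consists of the functions whose Fourier coefficients decay like $e^{-c\sqrt\lambda}$. We borrow the idea of comparing a shallow network with a kernel of low rank from depth separation, see \cite{Daniely,Bruna}, and Maurey's sampling argument from \cite{Barron}.

\section{Preliminaries}
Let $\T=\R/2\pi\mathbb Z$. For $f$ on $\T$ with Fourier coefficients $\hat f(\xi)$ we put
\[
\|f\|_{H^\nu}^2=\sum_\xi(1+\xi^2)^\nu|\hat f(\xi)|^2,\qquad \|f\|=\|f\|_{H^0},\qquad |f|_l=\sum_\xi|\xi|^l|\hat f(\xi)|,
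\]
with $0^0=1$. The supremum norm is $\|\cdot\|_\infty$, and for finite $p$ the norm of $L^p(\Omega)$ is $\|\cdot\|_p$. Unless stated otherwise, the constants $c,C>0$ depend only on the equation and may change between occurrences. We assume throughout:
\begin{itemize}
\item[(A1)] $L=W+J$, where $W$ is a standard Wiener process and $J$ is an independent L\'evy process;
\item[(A2)] $a\in H^3(\T)$ is real and not constant.
\end{itemize}
In particular $a\in C^2$ and $|a|_2<\infty$. The filtration $(\cF_t)$ is generated by $W$ and $J$. We write $a\in G^\theta$ if $\|a^{(l)}\|_\infty\leq A^{l+1}l!^\theta$ for some $A$ and all $l\geq 0$, and we set $s(a)=\sup\{r:a\in H^r\}\in[3,\infty]$.

Let $\cR_N$ be the set of random variables
\[
\cN=\sum_{k=1}^Ng_k(\ell_k),\qquad \ell_k=\sum_{j=1}^nc_{kj}L(t_j),
\]
where $n$, the times $t_j$ and the real weights $c_{kj}$ are arbitrary, and the $g_k$ are Borel functions with $g_k(\ell_k)\in L^2(\Omega)$. We allow complex values, since for a real target one can take real parts. Define
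\[
d_N(F)=\inf_{\cN\in\cR_N}\|F-\cN\|_2,\qquad e_N=d_N(Y(T)),\qquad \varepsilon(y)=e_{\lfloor \exp y\rfloor}\quad(y\geq0).
\]
By density, the infimum may be taken over smooth $g_k$ that are bounded with all their derivatives.

Let $X^x$ be the solution starting from $x$, and let $P_tf(x)=\E f(X^x(t))$ for periodic $f$. The generator is $\cA=\cA_0+a\partial$, where $\cA_0e^{i\xi x}=-\psi(\xi)e^{i\xi x}$. By the L\'evy--Khintchine formula,
\begin{equation}\label{symbol}
\xi^2/2\leq\operatorname{Re}\psi(\xi)\leq|\psi(\xi)|\leq C\xi^2,\qquad \xi\in\mathbb Z.
\end{equation}

\begin{fact}\label{fact}
Let $0<t\leq T$.
\begin{itemize}
\item[(i)] The density of $X^x(t)$ modulo $2\pi$ is at most $Ct^{-1/2}$. For $t\geq T/8$ it is at least $c$.
\item[(ii)] $(P_t)$ is an analytic semigroup on $L^2(\T)$, and $\cA$ has domain $H^2$. Moreover $\|\cA^jP_tf\|\leq(Cj/t)^j\|f\|$ for $j\geq1$.
\item[(iii)] If $a\in H^r$, $r\geq3$, then $\|P_tf\|_{H^\nu}\leq C_\nu t^{-\nu/2}\|f\|$ for $0\leq\nu\leq r+3/2$.
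\end{itemize}
\end{fact}
\begin{proof}
Given $J$, the process $X^x-J$ is a Wiener process with a bounded time-dependent drift. Aronson's two-sided Gaussian bounds \cite{Aronson}, whose constants depend only on $T$ and $\|a\|_\infty$, give (i).

By \eqref{symbol}, $\cA_0$ generates an analytic semigroup $P^0$, and $a\partial$ has $\cA_0$-bound zero. Hence $\cA$ generates an analytic semigroup \cite[Section 3.2]{Pazy}, which It\^o's formula identifies with $P$. Writing $\cA^jP_t=(\cA P_{t/j})^j$ gives (ii).

For $0\leq\nu\leq r+1$ the operator $a\partial$ maps $H^\nu$ to $H^{\nu-1}$. The formula $P_t=P^0_t+\int_0^tP^0_{t-s}a\partial P_s\,ds$ and Gronwall's lemma show that $P_t$ is bounded on $H^\nu$. The same formula then shows that it maps $H^\nu$ to $H^{\nu+\beta}$ with norm $O(t^{-\beta/2})$ for $0\leq\beta\leq1/2$. Composing finitely many such maps gives (iii).
\end{proof}

\begin{remark}
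An arbitrary period and a noise coefficient $\sigma\neq0$ reduce to our normalization by linear changes of time and space.
\end{remark}

\section{Passing from the solution to functions of the state}
Put $v_s=\int_0^sP_ra\,dr$ and
\[
w_s(x)=1+v_s'(x)=\E\exp\int_0^sa'(X^x(r))\,dr\geq c.
\]
Since $\cA v_s=P_sa-a$, the drift can be recovered from the identity
\begin{equation}\label{recover}
a\,w_s=P_sa-\cA_0v_s .
\end{equation}
Let $S=T/4$. For $f\in C(\T)$ define
\[
\cE_N(f)=\Bigl(\int_\T d_N\bigl(f(X^x(S))\bigr)^2dx\Bigr)^{1/2}.
\]
This quantity is homogeneous in $f$, and by the triangle inequality and Fact \ref{fact}(i),
\begin{equation}\label{subadd}
\cE_{N+N'}(f+g)\leq\cE_N(f)+\cE_{N'}(g),\qquad|\cE_N(f)-\cE_N(g)|\leq C\|f-g\|.
\end{equation}

\begin{lemma}\label{transfer}
There is $s_*\in[T/8,T/4]$ such that $w=w_{s_*}$ satisfies
\[
\cE_{\lfloor \exp y\rfloor}(P_sw)\leq C\,\varepsilon(y/2)\log y\qquad\text{for all }y\geq2,\ 0\leq s\leq S.
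\]
\end{lemma}
\begin{proof}
By independence of increments, $\E[\,\cdot\,|\cF_t]$ maps $\cR_N$ into itself. Let $D$ be the Malliavin derivative with respect to $W$. For smooth bounded activations, $D_t$ also maps $\cR_N$ into itself. Furthermore $D_tY(T)=\exp(\int_t^Ta'(X(r))dr)-1$, so
\[
\E[D_tY(T)|\cF_t]=w_{T-t}(X(t))-1.
\]
The Clark--Ocone formula \cite{Nualart}, applied given $J$, and Jensen's inequality yield $\int_0^T\|\E[D_tF|\cF_t]\|_2^2dt\leq\|F\|_2^2$. Taking $F=Y(T)-\cN$ we obtain
\[
\int_0^Td_N\bigl(w_{T-t}(X(t))\bigr)^2dt\leq e_N^2 .
\]
Apply this with $N_k=\lfloor\exp 2^k\rfloor$. By Chebyshev's inequality and the Borel--Cantelli lemma there is $t_*\in[3T/4,7T/8]$ with $d_{N_k}(w_{T-t_*}(X(t_*)))\leq Ck\,\varepsilon(2^k)$ for all $k\geq1$. Let $s_*=T-t_*$.

For $s\leq S$ put $t=t_*-s$. Conditioning on $\cF_t$ gives the same bound for $d_{N_k}(P_sw(X(t)))$. Now freeze $\cF_{t-S}$. An element of $\cR_{N_k}$ becomes a network of the same size in the increments of $L$ after time $t-S$. Since $t-S\geq T/4$, the density of $X(t-S)$ modulo $2\pi$ is bounded below. Hence $\cE_{N_k}(P_sw)\leq Ck\,\varepsilon(2^k)$. It remains to choose $k$ with $2^k\leq y<2^{k+1}$.
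\end{proof}

From now on $s_*$ and $w$ are those of Lemma \ref{transfer}.

\section{Characterization of the rate of convergence by the smoothness of the drift}
\subsection{Lower bound for oscillating functions}
It is essential that the constant $c_0$ below does not depend on $\Lambda$.

\begin{proposition}\label{key}
There is $c_0>0$ such that for every $\Lambda\geq1$ there are $c_\Lambda,\lambda_\Lambda>0$ with the following property. If $\lambda\geq\lambda_\Lambda$, $\log N\leq c_\Lambda\sqrt\lambda$, and $\hat f$ is supported in $\{\lambda/\Lambda\leq|\xi|\leq\Lambda\lambda\}$, then
\[
\cE_N(f)\geq c_0\|f\|.
\]
\end{proposition}
\begin{proof}
By (A2) there are $x_*$ and $\rho>0$ such that $|a''|\geq c$ on $[x_*-4\rho,x_*+4\rho]$. It suffices to prove $d_N(f(X^x(S)))\geq c\|f\|$ for $|x-x_*|\leq\rho$. Fix such an $x$ and write $X=X^x$.

Choose $t_0\in(0,S/2]$ with $t_0\|a\|_\infty\leq\rho$ and $\Pp(\sup_{t\leq t_0}|L(t)|\leq\rho/2)\geq3/4$. Let $\delta\in(0,1)$ be a small constant, independent of $\Lambda$ and $\lambda$. Divide $[0,t_0]$ into $m=\lceil(\Lambda\lambda/\delta)^{1/2}\rceil$ intervals $I_j$ of length $h=t_0/m$. Then
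\begin{equation}\label{scale}
c\delta\leq\Lambda\lambda h^2\leq C\delta .
\end{equation}
Let $\varphi_j$ be the tent function on $I_j$ with slopes $\pm h^{-1/2}$. The variables $z_j=\int\varphi_j'\,dW$ are independent and standard normal. With $Z=\sum_jz_j\varphi_j$, the process $\bar L=L-Z$ is independent of $z=(z_j)$. For large $\lambda$ the event
\[
\Omega_0=\Bigl\{\sup_{t\leq t_0}|\bar L(t)|\leq\rho\Bigr\}\in\sigma(\bar L)\cap\cF_{t_0}
\]
has probability at least $1/2$. Let $\bar X$ be the solution from $x$ driven by $\bar L$. On $\Omega_0$ we have $|\bar X-x_*|\leq3\rho$ on $[0,t_0]$.

\smallskip
{\it Step 1: an approximation that is additive in $z$.} Put
\[
\alpha(t)=\E[a'(\bar X(t)+Z(t))\,|\,\bar L],\qquad\Delta=a'(\bar X+Z)-\alpha,\qquad\Gamma(t)=\exp\int_0^t\alpha(s)ds,
\]
\[
\eta(t)=\Gamma(t)\int_0^t\frac{a(\bar X(s)+Z(s))-a(\bar X(s))}{\Gamma(s)}\,ds,\qquad\Phi=\bar X+Z+\eta .
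\]
Then $\Phi(t)=x+\int_0^t(a(\bar X+Z)+\alpha\eta)ds+L(t)$, and the integrand equals $a(\Phi)-\Delta\eta+O(\eta^2)$. After $t_0$ both $Z$ and $\Delta$ vanish. Gronwall's lemma gives
\[
|X(S)-\Phi(S)|\leq\Xi:=C\sup_{t\leq t_0}\Bigl(\Bigl|\int_0^t\Delta\eta\,ds\Bigr|+\eta(t)^2\Bigr),
\]
and $\Xi$ is $\cF_{t_0}$-measurable.

We show that $\|\Xi\|_2\leq Ch^2$, working conditionally on $\bar L$. The numerator in the definition of $\eta$ is $a'(\bar X)Z+O(Z^2)$. Its first part contributes a sum of independent centered Gaussian variables with variances $O(h^3)$. Its second part contributes at most $Ch^2\sum z_j^2$. By Doob's inequality, $\|\sup|\eta|\|_4\leq Ch$. Let $\eta_j$ be the value of $\eta$ at the left end of $I_j$. On $I_j$,
\[
|\eta-\eta_j|\leq Ch\bigl(\sqrt h|z_j|+\sup|\eta|\bigr),\qquad|\Delta|\leq C\sqrt h(1+|z_j|).
\]
So replacing $\eta$ by $\eta_j$ on each $I_j$ changes the running integral of $\Delta\eta$ by a process whose supremum is $O(h^2)$ in $L^2$. The variable $\eta_j$ depends only on $z_1,\dots,z_{j-1}$, while $\int_{I_j}\Delta$ is a centered function of $z_j$. Thus the products $\eta_j\int_{I_j}\Delta$ are martingale differences, and $\|\eta_j\int_{I_j}|\Delta|\|_2\leq Ch^{5/2}$. Both the maximum of the martingale and the largest contribution of an incomplete interval are $O(\sqrt m\,h^{5/2})=O(h^2)$ in $L^2$. This proves the claim.

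Now $|f(X(S))-f(\Phi(S))|^2\leq\Xi\int_{-\Xi}^{\Xi}|f'(X(S)+y)|^2dy$. Conditioning on $\cF_{t_0}$ and using Fact \ref{fact}(i) and \eqref{scale}, we get
\begin{equation}\label{step1}
\|f(X(S))-f(\Phi(S))\|_2\leq Ch^2\|f'\|\leq C\delta\|f\|,\qquad\|\mathbf 1_{\Omega_0}f(X(S))\|_2\geq c\|f\|.
\end{equation}

\smallskip
{\it Step 2: an operator of exponentially small norm.} Fix a path of $\bar L$ in $\Omega_0$. Then $\Phi(S)=\bar X(S)+\sum_jq_j(z_j)$, where
\[
q_j(y)=\int_{I_j}\frac{\Gamma(S)}{\Gamma(s)}\bigl(a(\bar X(s)+y\varphi_j(s))-a(\bar X(s))\bigr)ds .
\]
We have $|q_j'|\leq Ch^{3/2}$ everywhere. Since $\int\varphi_j^2=h^2/12$, for large $\lambda$ we also have
\begin{equation}\label{curv}
ch^2\leq|q_j''(y)|\leq Ch^2\qquad(|y|\leq2).
\end{equation}
Let $\gamma_m$ be the standard Gaussian measure on $\R^m$. For $F\in L^2(\gamma_m)$ let $\cK_F$ be the integral operator on $L^2(\gamma_m)$ with kernel $F((z+z')/\sqrt2)$. Its Hilbert--Schmidt norm is $\|F\|_{L^2(\gamma_m)}$.

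Consider first $F=e^{i\xi q_j}$ in one variable, with $\xi$ in the support of $\hat f$. With four independent standard normal variables $y_1,y_2,y_1',y_2'$,
\[
\|\cK_F\|_{\rm op}^4\leq\operatorname{tr}(\cK_F^*\cK_F)^2=\E\cos\Bigl(\frac\xi2\int_{y_1}^{y_2}\!\!\int_{y_1'}^{y_2'}q_j''\Bigl(\frac{y+y'}{\sqrt2}\Bigr)dy'dy\Bigr).
\]
With a fixed positive probability, $-y_1,-y_1',y_2,y_2'$ all lie in $[1/2,1]$. In that case, by \eqref{scale} and \eqref{curv}, the argument of the cosine has modulus between $c|\xi|h^2$ and $C\delta\leq1$. Hence $\|\cK_F\|_{\rm op}\leq\exp(-c\xi^2h^4)\leq\exp(-c\delta^2\Lambda^{-4})$.

Let $\Psi(z)=f(\Phi(S))=\sum_\xi\hat f(\xi)e^{i\xi\bar X(S)}\prod_je^{i\xi q_j(z_j)}$. Operator norms multiply under tensor products, and $m\geq\sqrt\lambda$. Therefore
\begin{equation}\label{opnorm}
\|\cK_\Psi\|_{\rm op}\leq C\sqrt{\Lambda\lambda}\,\exp\bigl(-c\delta^2\Lambda^{-4}\sqrt\lambda\bigr)\|f\|.
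\end{equation}

\smallskip
{\it Step 3: a network has low rank.} Let $\cN\in\cR_N$. With $\bar L$ fixed, it is a sum of $N$ functions $g(\langle u,z\rangle)$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma_m)$ onto the polynomials of degree at most $M=\lceil\lambda^4\rceil$. By the Hermite expansion of $g$, $\Pi$ maps $g(\langle u,z\rangle)$ to a polynomial of degree at most $M$ in $\langle u,z\rangle$. So $\cK_{\Pi\cN}$ has rank at most $N(M+1)$. Composing $\cK_\Psi$ with the projections onto the range of $\cK_{\Pi\cN}$ and onto its complement, we find, with norms in $L^2(\gamma_m)$,
\[
\|\Psi\|\leq\|\Psi-\Pi\cN\|+\sqrt{N(M+1)}\,\|\cK_\Psi\|_{\rm op},\qquad
\|\Psi-\Pi\cN\|\leq\|\Psi-\cN\|+\|\Psi-\Pi\Psi\|.
\]
The Hermite expansion of $\Psi$ gives
\[
\|\Psi-\Pi\Psi\|\leq M^{-1/2}\|\nabla\Psi\|\leq C\lambda^{-2}\|f'\|_\infty\leq C\Lambda^{3/2}\lambda^{-1/2}\|f\|.
\]
If $c_\Lambda$ is small, these bounds and \eqref{opnorm} give $\|\Psi\|\leq\|\Psi-\cN\|+\delta\|f\|$ for large $\lambda$, uniformly on $\Omega_0$. Integrating over $\Omega_0$ and using \eqref{step1},
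\[
c\|f\|\leq\|f(X(S))-\cN\|_2+C\delta\|f\|.
\]
Neither constant depends on $\Lambda$ or $\delta$, so a small $\delta$ completes the proof.
\end{proof}

\subsection{Filtering by the transition semigroup}
We cannot apply a Fourier projection to $w$, because it need not preserve approximability. Polynomials in $P_\tau$ do preserve it. We use the filter $B_\tau=P_\tau(I-P_\tau)$.

\begin{lemma}\label{filter}
For every $\kappa\in(0,1)$ there is $c_\kappa>0$ such that, for all sufficiently small $\tau$ and all $n\geq1$ with $2n\tau\leq S$,
\[
\|B_\tau^nw\|\leq C2^n\varepsilon(c_\kappa\tau^{-1/4})\log(1/\tau)+C\kappa^n .
\]
\end{lemma}
\begin{proof}
Let $\lambda=\tau^{-1/2}$ and $f=B_\tau g=-\int_\tau^{2\tau}\cA P_sg\,ds$. Since $\cA$ maps $H^1$ to $H^{-1}$, Fact \ref{fact}(iii) gives
\[
\lambda\|f\|_{H^{-1}}+\lambda^{-1}\|f\|_{H^1}\leq C\|g\|.
\]
For $\lambda\geq\Lambda$, the part of $f$ with frequencies outside $\{\lambda/\Lambda\leq|\xi|\leq\Lambda\lambda\}$ therefore has norm at most $C\|g\|/\Lambda$. Take $\Lambda$ to be a large multiple of $1/\kappa$. Proposition \ref{key} and \eqref{subadd} yield
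\begin{equation}\label{rec}
\|B_\tau g\|\leq C\cE_N(B_\tau g)+\kappa\|g\|\qquad\text{if }\log N\leq c_\Lambda\sqrt\lambda .
\end{equation}
For $j\leq n$, the function $B^j_\tau w$ is a combination of $j+1$ functions $P_sw$ with $s\leq S$, and the moduli of the coefficients sum to $2^j$. Put $y=c_\Lambda\sqrt\lambda/2$ and $N=(j+1)\lfloor \exp y\rfloor$. This $N$ is allowed in \eqref{rec} for small $\tau$, because $j\leq S\lambda^2$. By Lemma \ref{transfer} and \eqref{subadd},
\[
\|B_\tau^jw\|\leq C2^j\varepsilon(y/2)\log y+\kappa\|B_\tau^{j-1}w\|.
\]
Iterating over $j$ proves the lemma.
\end{proof}

The next lemma rebuilds $w$ from its filtered versions. It uses the maximally flat polynomials familiar from wavelet theory \cite{Daub}.

\begin{lemma}\label{decomp}
There is $C_1$ with the following property. Let $(\tau_n)$ be decreasing, with $n\tau_n\to0$ and $\tau_n/\tau_{n+1}$ bounded. Put $s_n=n\tau_{n+1}/2$ and
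\[
b_n=C_1^n\sup_{\tau_{n+1}\leq\tau\leq\tau_n}\|B_\tau^{\lfloor n/2\rfloor}w\|.
\]
If $\sum b_n<\infty$, then for every large $n_0$ we can write $w=\sum_{n\geq n_0}P_{s_n}g_n$ with $\|g_n\|=O(b_n)$.
\end{lemma}
\begin{proof}
Let $F_n(x)=\beta_n\int_0^x(y(1-y))^ndy$, where $\beta_n=(2n+1)!/n!^2\leq6^n$. Then $F_n(x)+F_n(1-x)=1$, and differentiation verifies that
\[
F_{n+1}(x)-F_n(x)=\frac{\beta_n}{n+1}(x(1-x))^{n+1}(2x-1).
\]
For $u_n=F_n(P_{\tau_n})w$ it follows that
\[
u_{n+1}-u_n=\frac{\beta_n}{n+1}(2P_{\tau_{n+1}}-I)B_{\tau_{n+1}}^{n+1}w-\beta_n\int_{\tau_{n+1}}^{\tau_n}(\tau\cA P_\tau)B_\tau^nw\,\frac{d\tau}\tau .
\]
All factors commute. In each term keep $B_\tau^{\lfloor n/2\rfloor}w$. The remaining factors contain $P_{s_n}$, and what is left after removing it has norm at most $C^n$. Hence $u_{n+1}-u_n=P_{s_n}g_n$ with $\|g_n\|=O(b_n)$. Since $x^{n+1}$ divides $F_n$, the term $u_{n_0}$ can be absorbed into $P_{s_{n_0}}g_{n_0}$.

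Thus $u_n$ converges in $L^2(\T)$, and it remains to identify the limit. We have $I-F_n(P_\tau)=F_n(I-P_\tau)$, which is $(I-P_\tau)^{n+1}$ times a polynomial in $P_\tau$ of norm at most $C^n$. For fixed $t>0$, Fact \ref{fact}(ii) gives $\|(I-P_\tau)P_{t/(n+1)}\|\leq Cn\tau/t$. Therefore $\|P_t(w-u_n)\|\leq(Cn\tau_n/t)^{n+1}\to0$. Letting $t\to0$ shows that the limit is $w$.
\end{proof}

\subsection{Construction of the networks}
In this subsection $L=W$. Let $\mathcal H$ be the closed real linear span of the values of $W$. An {\it atom} is a variable $A=\alpha\gamma_1\cdots\gamma_ke^{i\ell}$ with $\alpha\in\mathbb C$, $k\geq0$ and $\gamma_1,\dots,\gamma_k,\ell\in\mathcal H$. Its {\it price} is $2^k\|A\|_2$. Let $\|F\|_\at$ be the infimum of those $B$ for which $F$ is an $L^2$-limit of finite sums of atoms with total price at most $B$. The unit ball of this norm is closed and convex in $L^2$, so the triangle inequality extends to series and integrals. By Lemma \ref{maurey} in the Appendix,
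\begin{equation}\label{atoms}
d_N(F)\leq C\|F\|_\at N^{-1/3},
\end{equation}
and the networks achieving this are sums of $N$ exponentials $\alpha e^{i\ell}$.

We write $X^b$ and $Y^b=X^b-W$ for the solution with drift $b$.

\begin{proposition}\label{direct}
For every $M$ there are $c_*,C>0$, depending only on $M,T,x_0$, with the following property. Let $m,Q$ be integers with $2\leq Q\leq c_*m$. Let $b\in C^\infty(\T)$ be real and satisfy
\[
|b|_0+|b|_2\leq M,\qquad\|b^{(l)}\|_\infty\leq M\,l!\,(c_*m^2/Q)^{l-1}\quad(1\leq l\leq Q).
\]
Then for $N\geq e^{Cm}$ and $t\in[0,T]$, a sum of $N$ exponentials in $\cR_N$ approximates $Y^b(t)$ in $L^2$ with error at most $Cme^{-Q}$.
\end{proposition}
\begin{proof}
We treat $t=T$. For other $t$, keep the same grid and solve the equations below on $[0,t]$. We will take $c_*$ small, so $m\geq2/c_*$ is large. Until $c_*$ is chosen, no constant depends on it.

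\smallskip
{\it Step 1: localization of the path.} Let $h=T/m$. For $\mathbf n\in\mathbb Z^m$, with $n_0=0$, put
\[
u_j=W(jh)/\sqrt h-n_j,\qquad\omega_{\mathbf n}=\prod_{j=1}^m(1-|u_j|)_+ .
\]
The $\omega_{\mathbf n}$ sum to one. Since $(1-|u|)_+$ is a characteristic function, each $\omega_{\mathbf n}$ is an average of exponentials of modulus one. The set $\mathcal J=\{\mathbf n:\sum_j|n_j-n_{j-1}|\leq6m\}$ has at most $e^{Cm}$ elements.

Let $\beta$ be $W$ minus its piecewise linear interpolant on the grid, and let $\Theta=h^{-2}\int_0^T(h+\beta^2)dt$. Then $\Theta-m$ is a sum of $m$ independent copies of the squared $L^2(0,1)$ norm of a Brownian bridge. The exponential of that variable has mean $(\sqrt2/\sin\sqrt2)^{1/2}<2$, so
\begin{equation}\label{theta}
\E e^{\Theta}\leq e^{2m}.
\end{equation}
Let $\Omega_1$ be the event that $\Theta\leq4m$ and $\sum_j|W(jh)-W(jh-h)|\leq4m\sqrt h$. Chernoff's bound gives $\Pp(\Omega_1^c)\leq2e^{-2m}$. On $\Omega_1$ we have $\sum_{\mathbf n\in\mathcal J}\omega_{\mathbf n}=1$.

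\smallskip
{\it Step 2: removal of the affine part.} Fix $\mathbf n\in\mathcal J$. In Steps 2--4 all pathwise statements refer to the event $\{\omega_{\mathbf n}\neq0\}$. Let $\bar w$ be piecewise linear with $\bar w(jh)=n_j\sqrt h$, and let $\bar x$ be the deterministic solution with drift $b$ driven by $\bar w$. Define
\[
\Gamma_t=\exp\int_0^tb'(\bar x_s)ds,\qquad\zeta_t=W(t)-\bar w(t)+\int_0^tb'(\bar x_s)\zeta_s\,ds .
\]
The process $\zeta$ is affine in $W$. Since $|W-\bar w|\leq|\beta|+\sqrt h$,
\begin{equation}\label{zeta}
\int_0^T(h+\zeta_t^2)dt\leq Ch^2\Theta .
\end{equation}
We have $X^b(t)=\bar x_t+\zeta_t+\Gamma_tq_t$, where $q_0=0$, $q_t'=U_t(q_t)$ and, with $y=\zeta_t+\Gamma_tq$,
\begin{equation}\label{U}
U_t(q)=\frac{b(\bar x_t+y)-b(\bar x_t)-b'(\bar x_t)y}{\Gamma_t}=\frac{y^2}{\Gamma_t}\int_0^1(1-\vartheta)b''(\bar x_t+\vartheta y)\,d\vartheta .
\end{equation}
Since $|U_t'|\leq C$ and $|U_t(0)|\leq C\zeta_t^2$, on $\Omega_1$ we have $|q_t|\leq Ch\leq\sqrt h$.

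Fix a real function $\chi$ supported in $[-2,2]$, equal to $1$ on $[-1,1]$, with $|\chi^{(l)}|\leq C^{l+1}l!^{3/2}$; see \cite[Sections 1.3--1.4]{Hor}. Put $V_t(q)=\chi(q/\sqrt h)U_t(q)$ and let $\phi_{t,T}$ be the flow of $V$. On $\Omega_1$ we have $q_T=\phi_{0,T}(0)$.

On the support of the cutoff, $|U_t|\leq C(h+\zeta_t^2)$. For $l\geq2$ we have $U_t^{(l)}=\Gamma_t^{l-1}b^{(l)}(\bar x_t+y)$. The Leibniz rule and the bound $l!\leq Q^{l-1}$ give, for $1\leq l\leq Q$,
\begin{equation}\label{Vder}
\|V_t^{(l)}\|_\infty\leq M_tR^{l-1}l!,\qquad M_t=C\Bigl(1+\frac{\zeta_t^2}{\sqrt h}\Bigr),\quad R=C\Bigl(\frac{c_*m^2}Q+\sqrt{mQ}\Bigr).
\end{equation}
By \eqref{zeta}, $\int_0^TM_t\,dt\leq C(1+h^{3/2}\Theta)$, which is at most $C$ on $\Omega_1$.

\smallskip
{\it Step 3: truncation of frequencies.} The function $f_t(q)=\phi_{t,T}(q)-q$ is supported in $[-2\sqrt h,2\sqrt h]$ and solves $\partial_tf+V_t\partial_qf+V_t=0$, $f_T=0$. Let $K=\kappa m^2\geq1$, where the small constant $\kappa$ is fixed in Step 4, independently of $c_*$. Let $\Pi_K$ be the projection of $L^2(\R)$ onto the frequencies in $[-K,K]$. Define $\tilde f$, with values in the range of $\Pi_K$, by
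\[
\partial_t\tilde f+\Pi_K(V_t\partial_q\tilde f+V_t)=0,\qquad\tilde f_T=0 .
\]
For real $g$ in that range, $|\langle g,\Pi_K(V_t\partial_qg)\rangle|\leq\frac12M_t\|g\|_{L^2(\R)}^2$ and $\|g\|_\infty\leq\sqrt K\|g\|_{L^2(\R)}$. Hence
\begin{equation}\label{crude}
|\tilde f_0(0)|\leq Cm\exp(Ch^{3/2}\Theta).
\end{equation}
The difference $g=\tilde f-\Pi_Kf$ solves
\[
\partial_tg+\Pi_K(V_t\partial_qg)=\Pi_K\bigl(V_t\partial_q(f-\Pi_Kf)\bigr).
\]
On $\Omega_1$, the same energy estimate, \eqref{Vder} and Lemma \ref{flow} in the Appendix give
\begin{align*}
|\tilde f_0(0)-q_T|&\leq C\sqrt K\sup_t\|f_t-\Pi_Kf_t\|_{H^1(\R)}\\
&\leq CmK^{1-Q}\sup_t\|\partial_q^Qf_t\|_\infty\leq Cm(CRQ/K)^{Q-1}.
\end{align*}
Here $RQ/K\leq Cc_*/\kappa$. For $c_*$ small enough we obtain
\begin{equation}\label{fine}
|\tilde f_0(0)-q_T|\leq Cme^{-Q}\qquad\text{on }\Omega_1 .
\end{equation}

\smallskip
{\it Step 4: the atomic norm.} Split $W-\bar w$ into $\beta$ and the interpolant of the values $\sqrt h\,u_j$. This gives
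\[
\zeta_t=\sqrt h\Bigl(\gamma_t+\sum_jc_j(t)u_j\Bigr),\qquad\gamma_t\in\mathcal H,\qquad h\int_0^T(1+\gamma_t^2)dt\leq Ch^2\Theta,
\]
where the $c_j(t)$ are deterministic, $\sum_j|c_j(t)|\leq C$, and the last inequality holds on all of $\Omega$.

In the factor $y^2$ of \eqref{U} we may replace $u_j$ by $u_j\chi(u_j)$. The functions $\chi(u)$, $u\chi(u)$, $u^2\chi(u)$ have integrable Fourier transforms, and $b''$ has summable Fourier coefficients. Expanding all of them we get
\[
V_t(q)=h\sum_{p=0}^2\gamma_t^p\int e^{i\xi q+i\ell}\,\mu_{t,p}(d\xi,d\ell),
\]
with deterministic complex measures $\mu_{t,p}$ on $\R\times\mathcal H$ of total variation at most $C$. Insert this into the Picard series
\[
\tilde f_0=\sum_{k\geq1}\ \int\limits_{0<t_1<\dots<t_k<T}(\Pi_KV_{t_1}\partial_q)\cdots(\Pi_KV_{t_{k-1}}\partial_q)\Pi_KV_{t_k}\,dt_1\cdots dt_k .
\]
The operator $\partial_q\Pi_K$ is a Fourier multiplier bounded by $K$. So the $k$th term at $q=0$, multiplied by $\omega_{\mathbf n}$, is a superposition of atoms with at most $2k$ Gaussian factors, and
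\[
\|\omega_{\mathbf n}\tilde f_0(0)\|_\at\leq\sum_{k\geq1}(CKh)^k\int\limits_{t_1<\dots<t_k}\Bigl\|\prod_{j=1}^k(1+\gamma_{t_j}^2)\Bigr\|_2dt_1\cdots dt_k .
\]
A polynomial $F$ of degree $2k$ in Gaussian variables satisfies $\|F\|_4\leq3^k\|F\|_2$ by hypercontractivity \cite{Janson}, and hence $\|F\|_2\leq9^k\|F\|_1$. We may thus replace the $L^2$ norms by expectations and sum the series:
\begin{equation}\label{atbound}
\|\omega_{\mathbf n}\tilde f_0(0)\|_\at\leq\E\exp\Bigl(CKh\int_0^T(1+\gamma_t^2)dt\Bigr)\leq\E\exp(C\kappa T^2\Theta)\leq e^{2m}.
\end{equation}
In the last step we used \eqref{theta} and fixed $\kappa\leq 1$ so that $C\kappa T^2\leq1$.

\smallskip
{\it Step 5: summation.} Restoring the index $\mathbf n$, put
\[
F=\sum_{\mathbf n\in\mathcal J}\omega_{\mathbf n}\bigl(\bar x^{\mathbf n}_T+\zeta^{\mathbf n}_T-W(T)+\Gamma^{\mathbf n}_T\tilde f^{\mathbf n}_0(0)\bigr).
\]
The affine term equals $x_0+\int_0^T(b(\bar x)+b'(\bar x)\zeta)dt$. Its product with $\omega_{\mathbf n}$ has atomic norm at most $Cm$. By \eqref{atbound}, $\|F\|_\at\leq e^{Cm}$.

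On $\Omega_1$ we have $|F-Y^b(T)|\leq Cme^{-Q}$ by \eqref{fine}. By \eqref{theta}, \eqref{zeta} and \eqref{crude}, $\|F-Y^b(T)\|_4\leq Cm$. So the complement of $\Omega_1$ contributes at most $Cme^{-m/2}\leq Cme^{-Q}$ to the $L^2$ error. Now \eqref{atoms} completes the proof.
\end{proof}

\subsection{The direct and inverse theorems}

\begin{theorem}\label{thm_sobolev}
Assume (A1), (A2), and let $p>0$.
\begin{itemize}
\item[(i)] If $e_N=O((\log N)^{-p})$, then $p\leq2s(a)+2$.
\item[(ii)] If $L=W$ and $p<2s(a)+2$, then $e_N=O((\log N)^{-p})$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that $p>2s(a)+2$. Choose $r\geq3$ with $a\in H^r$ and $r>s(a)-1/2$. Then choose $\nu$ with
\[
s(a)+1<\nu<\min\{p/2,\ r+3/2\}.
\]
For a large number $A$, apply Lemmas \ref{filter} and \ref{decomp} with $\tau_n=e^{-2An}$ and $\kappa=e^{-Ap}$. Since $\varepsilon(y)=O(y^{-p})$, we get $\|g_n\|=O(C^ne^{-Anp/2})$, where the base $C$ does not depend on $A$. By Fact \ref{fact}(iii),
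\[
\|P_{s_n}g_n\|_{H^\nu}=O\bigl(C^ne^{-An(p/2-\nu)}\bigr).
\]
This is summable for large $A$, so $w\in H^\nu$. Then $1/w\in H^\nu$ because $w\geq c$, and $\cA_0v_{s_*}\in H^{\nu-1}$ by \eqref{symbol}. Also $P_{s_*}a\in H^\nu$. By \eqref{recover}, $a\in H^{\nu-1}$, which contradicts $\nu-1>s(a)$.

(ii) Let $a\in H^r$ with $p<2r+2$. Take the largest $m$ allowed for the given $N$ in Proposition \ref{direct}, so that $m\geq c\log N$. Put $Q=\lceil(2r+3)\log m\rceil$ and $k=c_*m^2/Q$. Let $b$ be the Fourier sum of $a$ over $|\xi|\leq k$. Then $\|b^{(l)}\|_\infty\leq|a|_1k^{l-1}$, and the proposition gives $d_N(Y^b(T))\leq Cm^{-2r-2}$.

To compare $Y^b$ with $Y$ we use Zvonkin's device \cite{Zvonkin}. Let $u$ be periodic with mean zero and $u''=2(a-b)$. Then $\|u\|_\infty+\|u'\|=O(k^{-r-1})$. By It\^o's formula,
\[
\int_0^t(a-b)(X(s))ds=u(X(t))-u(x_0)-\int_0^tu'(X(s))\bigl(a(X(s))ds+dW(s)\bigr).
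\]
Fact \ref{fact}(i) and Doob's inequality show that the supremum of the left side is $O(k^{-r-1})$ in $L^2$. Since $\|b'\|_\infty\leq|a|_1$, Gronwall's lemma gives the same bound for $Y(T)-Y^b(T)$. Thus $e_N=O((m^{-2}\log m)^{r+1})$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_gevrey}
Assume (A1), (A2), and let $\theta\geq2$. If there are $c,C>0$ such that
\begin{equation}\label{rate}
e_N\leq C\exp\bigl(-c(\log N)^{2/\theta}\bigr)\qquad\text{for all }N,
\end{equation}
then $a\in G^\theta$. For $L=W$ the converse also holds. In particular, for $L=W$, we have $e_N=O(N^{-\beta})$ for some $\beta>0$ if and only if $a\in G^2$.
\end{theorem}
\begin{proof}
Assume \eqref{rate}. By Theorem \ref{thm_sobolev}(i), $a\in C^\infty$. Choose $\kappa\in(0,1)$ with $C_1\sqrt\kappa\leq e^{-1}$, and let $\tau_n=(An)^{-2\theta}$. For $\tau\leq\tau_n$ we have $\varepsilon(c_\kappa\tau^{-1/4})\leq Ce^{-c'An}$, where $c'>0$ does not depend on $A$. For large $A$, Lemmas \ref{filter} and \ref{decomp} give
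\[
w=\sum_nP_{s_n}g_n,\qquad\|g_n\|\leq Ce^{-n},\qquad s_n\geq cn^{1-2\theta}.
\]
By Fact \ref{fact}(ii), for $j\geq1$,
\[
\|\cA^jw\|\leq C\sum_ne^{-n}\bigl(Cjn^{2\theta-1}\bigr)^j\leq C^{j+1}j^{2\theta j}.
\]
Lemma \ref{iterates} in the Appendix now shows that $a\in G^\theta$.

Conversely, let $L=W$ and $\|a^{(l)}\|_\infty\leq A^{l+1}l!^\theta$. For $1\leq l\leq Q$ the right side is at most $A^2l!(AQ^{\theta-1})^{l-1}$. So Proposition \ref{direct} applies to $b=a$ and all large $m$ with $Q=\lfloor cm^{2/\theta}\rfloor$, provided $c$ is small. The condition $Q\leq c_*m$ holds because $\theta\geq2$. Taking $m$ proportional to $\log N$ gives \eqref{rate}.
\end{proof}

The theoretical loss of \cite{BP} is
\[
\bar{\mathcal L}(y)=\E|y(0)-x_0|^2+\E\int_0^T|y'(t)-a(y(t)+L(t))|^2dt .
\]
It makes sense without adaptedness, which we do not require. Let $\mathcal L_N^*$ be its infimum over the networks $y(t)=\sum_{k\leq N}g_k(c_kt+\ell_k)$, where the $g_k$ are locally Lipschitz and each neuron is square integrable.

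\begin{corollary}\label{cor}
Under (A1), (A2) we have $\mathcal L_N^*\geq ce_N^2$. Hence $\mathcal L_N^*$ can decay like a power of $N$ only if $a\in G^2$. For $L=W$ and $a\in G^2$ it does so.
\end{corollary}
\begin{proof}
Gronwall's lemma, applied to each path, gives $\|y(T)-Y(T)\|_2^2\leq C\bar{\mathcal L}(y)$, and $y(T)\in\cR_N$.

Let $L=W$ and $a\in G^2$. Since $Y'=a(X)$, the piecewise linear interpolant $\sum_{j=0}^nY(jT/n)\varphi_j(t)$ is within $Cn^{-1/2}$ of $Y$ in $L^2(\Omega;H^1(0,T))$. Here the $\varphi_j$ are the nodal hat functions, whose $H^1$ norms are $O(\sqrt n)$. Replace each $\varphi_j$ by its cosine sum of degree $n^5$, at a cost $O(n^{-3/2})$ in $H^1(0,T)$. By Proposition \ref{direct}, replace each $Y(jT/n)$ by a sum of $n^C$ cosines of affine functions of the inputs, at a cost $O(n^{-2})$ in $L^2$. A product of two cosines is a sum of two cosines. We obtain a network $y$ with polynomially many neurons, and
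\[
\bar{\mathcal L}(y)\leq C\,\E\|y-Y\|_{H^1(0,T)}^2\leq C/n.\qedhere
\]
\end{proof}

\begin{remark}
The lower bound in Corollary \ref{cor} holds whatever training method is used. It also covers the output transformation of \cite{BP} that enforces the initial condition, because at time $T$ that transformation is affine.
\end{remark}

\begin{remark}
For $L=W$, Theorems \ref{thm_sobolev} and \ref{thm_gevrey} remain true for $\tanh$ networks with polynomially many equidistant inputs. Project a network in $\cR_N$ onto the Wiener chaoses of order at most $N$, and condition on $N$ equidistant values of $W$. Each neuron becomes a polynomial of degree at most $N$ in one linear form. The error grows by $O(N^{-1/2})$, since $Y(T)$ is a Lipschitz function of $W\in L^1(0,T)$. Such a polynomial is an $L^2$-limit of combinations of $N+1$ $\tanh$ neurons, by the divided difference argument of \cite{Mhaskar}.
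\end{remark}

\section{Examples}
In all three examples the noise is a nonzero multiple of a Wiener process.

\smallskip
\noindent{\it Example 1.} The drift $a(x)=5(0.4-\sin x)$, used in the experiments of \cite{BP}, is analytic. One hidden layer converges at an algebraic rate.

\smallskip
\noindent{\it Example 2.} Let $a(x)=\exp(-|\sin x|^{-\alpha})$ with $\alpha>0$, extended by zero. Cauchy's estimates on discs of radius $c|\sin x|$ show that $a\in G^{1+1/\alpha}$. No smaller index is possible, since by Taylor's formula a function of class $G^\theta$ that is flat at $0$ is $O(\exp(-c|x|^{-1/(\theta-1)}))$. All these drifts are infinitely smooth, but one hidden layer converges algebraically exactly when $\alpha\geq1$.

\smallskip
\noindent{\it Example 3.} For $a(x)=|\sin x|^3$ we have $s(a)=7/2$. The bound $e_N=O((\log N)^{-p})$ holds for every $p<9$ and fails for every $p>9$.

\section{Appendix}
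\begin{lemma}\label{maurey}
The $L^2$ distance from $F$ to the sums of $N$ exponentials in $\cR_N$ is at most $3\|F\|_\at N^{-1/3}$.
\end{lemma}
\begin{proof}
It suffices to treat a finite sum of atoms with total price $B$. The atoms with $2^k>N^{1/3}$ have total $L^2$ norm at most $BN^{-1/3}$, and we discard them. From the others draw $n=\lfloor N^{2/3}\rfloor$ atoms independently, with probabilities proportional to their $L^2$ norms. The unbiased estimator of their sum has mean squared $L^2$ error at most $B^2/n$. So some combination of $n$ atoms has error at most $B/\sqrt n$; this is Maurey's argument.

Since $\gamma=\lim_{\delta\to0}(e^{i\delta\gamma}-1)/(i\delta)$, each retained atom is an $L^2$-limit of sums of $2^k\leq N^{1/3}$ exponentials. Finally, each $\ell\in\mathcal H$ is a limit of finite combinations of values of $W$.
\end{proof}

\begin{lemma}\label{flow}
Suppose that $\|V_t^{(l)}\|_\infty\leq M_tR^{l-1}l!$ for $1\leq l\leq Q$ and that $\int_0^TM_t\,dt\leq A$. Then the flow of $V$ satisfies $\|\phi_{t,T}^{(Q)}\|_\infty\leq e^{2AQ}(2R)^{Q-1}Q!$.
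\end{lemma}
\begin{proof}
We use Cauchy's method of majorants. By induction on the order, the Taylor coefficients of $z\mapsto\phi_{t,s}(q+z)-\phi_{t,s}(q)$ up to order $Q$ are dominated by those of the solution of
\[
y_s'=\frac{M_sy_s}{1-Ry_s},\qquad y_t=z.
\]
As long as $|y_s|\leq1/(2R)$ we have $|y_s'|\leq2M_s|y_s|$. So $y_T$ is holomorphic and bounded by $1/(2R)$ on the disc $|z|<e^{-2A}/(2R)$. Cauchy's inequality gives the claim.
\end{proof}

The last lemma adapts the method of elliptic iterates \cite{KN}. There the regularity of the coefficients is given. Here it has to be obtained within the same induction.

\begin{lemma}\label{iterates}
Let $\theta\geq2$, $a\in C^\infty$, and $\|\cA^jw\|\leq C^{j+1}j^{2\theta j}$ for all $j\geq1$. Then $a\in G^\theta$.
\end{lemma}
\begin{proof}
Let $f$ stand for either $w$ or $P_{s_*}a$. Both are smooth. By Fact \ref{fact}(ii), both satisfy the assumed bound. From \eqref{symbol} we get
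\[
|g|_i\leq C\|g\|_{H^4}\leq C(\|\cA^2g\|+\|\cA g\|+\|g\|)\qquad(i\leq3).
\]
Hence there is $R\geq1$ with $|\cA^jf|_i\leq R^{j+1}(2j)!^\theta$ for $i\leq3$ and $j\geq0$. We show that, for suitable $M\geq|a|_0+|a|_1$ and $K\geq1$ and every $p\geq1$,
\begin{align}
|a|_l&\leq MK^{(l-1)_+}\,l!^\theta&&(l\leq p),\label{ind1}\\
|\cA^jf|_i&\leq R^{j+1}K^{(i-2)_+}\,((i-2)_++2j)!^\theta&&(i\leq p+2,\ j\geq0).\label{ind2}
\end{align}
This holds for $p=1$. Let $p\geq2$ and assume it for $p-1$. We will use that $|\cdot|_0$ is an algebra norm and that, for $k\geq0$,
\begin{equation}\label{binom}
\sum_{l=0}^p\binom pl\,l!^\theta(p-l+k)!^\theta\leq(p+k)!^\theta\sum_{l=0}^p\binom pl^{1-\theta}\leq3(p+k)!^\theta .
\end{equation}

Differentiate \eqref{recover} $p$ times and solve for $a^{(p)}$. Since $|\cA_0v_{s_*}|_p\leq C|w|_{p+1}$,
\begin{align*}
|a|_p&\leq|1/w|_0\Bigl(|P_{s_*}a|_p+C|w|_{p+1}+\sum_{l<p}\binom pl|a|_l|w|_{p-l}\Bigr)\\
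&\leq|1/w|_0\bigl(CRK^{p-1}+3MRK^{p-2}\bigr)p!^\theta .
\end{align*}
This proves \eqref{ind1} if $M\geq2CR|1/w|_0$ and $K\geq6R|1/w|_0$.

Next, \eqref{symbol} gives $|g|_{p+2}\leq2|\cA g|_p+2|ag'|_p$. Take $g=\cA^jf$ and use \eqref{ind1}, the induction hypothesis and \eqref{binom}:
\begin{align*}
|\cA^jf|_{p+2}&\leq2|\cA^{j+1}f|_p+2\sum_{l=0}^p\binom pl|a|_l|\cA^jf|_{p-l+1}\\
&\leq R^{j+1}\bigl(2RK^{p-2}+6MK^{p-1}\bigr)(p+2j)!^\theta .
\end{align*}
This proves \eqref{ind2} if also $K\geq2R+6M$. The induction is complete, and \eqref{ind1} shows that $a\in G^\theta$.
\end{proof}

\section{Conclusion and future work}
For equation \eqref{sde} with Wiener noise, the smoothness of the drift determines the best rate of a network with one hidden layer, and the rate determines the smoothness. The border of polynomial cost is the Gevrey class $2$. Outside this class no choice of activation, inputs or optimizer gives a shallow StPINN an algebraic rate.

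Several questions remain open. The direct theorem is proved only for Wiener noise, and it asserts that good networks exist, not that gradient descent finds them. We have not treated pure jump noise, nonperiodic drifts or systems. Finally, the lower bounds do not apply to networks with several hidden layers, such as those in the experiments of \cite{BP}. It would be of interest to find the class of drifts that corresponds to two hidden layers.

\begin{thebibliography}{99}
\bibitem{Aronson} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607--694.
\bibitem{BP} M. Baranek, P. Przyby\l owicz, StPINNs - Deep learning framework for approximation of stochastic differential equations, arXiv:2512.14258.
\bibitem{Barron} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993), 930--945.
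\bibitem{BGO} C. Bortolotto, F. Ganacim, R. I. Oliveira, Depth separation for neural networks under Gaussian measure, arXiv:2610.28800.
\bibitem{Bruna} J. Bruna, The multiscale single-index model: a stylized model for hierarchical feature learning, arXiv:2607.03347.
\bibitem{CC} T. Chen, H. Chen, Approximations of continuous functionals by neural networks with application to dynamic systems, IEEE Trans. Neural Networks 4 (1993), 910--918.
\bibitem{Daniely} A. Daniely, Depth separation for neural networks, Proc. Conference on Learning Theory, 2017.
\bibitem{Daub} I. Daubechies, Orthonormal bases of compactly supported wavelets, Comm. Pure Appl. Math. 41 (1988), 909--996.
\bibitem{ES} R. Eldan, O. Shamir, The power of depth for feedforward neural networks, Proc. Conference on Learning Theory, 2016.
\bibitem{Hor} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
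\bibitem{Janson} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{JSW} A. Jentzen, D. Salimova, T. Welti, A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients, Commun. Math. Sci. 19 (2021), 1167--1205.
\bibitem{KN} T. Kotake, M. S. Narasimhan, Regularity theorems for fractional powers of a linear elliptic operator, Bull. Soc. Math. France 90 (1962), 449--471.
\bibitem{LS} S. Lanthaler, A. M. Stuart, The parametric complexity of operator learning, arXiv:2306.15924.
\bibitem{Mhaskar} H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996), 164--177.
\bibitem{Nualart} D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.
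\bibitem{Pazy} A. Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer, 1983.
\bibitem{Zvonkin} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, Math. USSR-Sb. 22 (1974), 129--149.
\end{thebibliography}
\end{document}
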